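\documentclass[envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[right=3cm,left=3cm]{geometry}

\newcommand{\qe}{\hfill$\dashv$}
\newcommand{\JL}{{\sf JL}}
\newcommand{\ML}{{\sf ML}}
\newcommand{\LP}{{\sf LP}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\nega}{\mathrm{neg}}

\begin{document}

\title{The Cost of Realization for Justification Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A realization theorem turns a modal theorem into a theorem of a justification logic by supplying a term for each modality. This paper asks how much longer the proof has to become. We show that a finitely axiomatizable normal modal logic can be realized in polynomial time in some counterpart, given by finitely many axiom schemes and a constant specification, if and only if it is pretransitive. If it is not, every such counterpart needs exponentially many lines, whatever its operations and axioms. The positive direction uses a counterpart that identifies all terms, so we go on to the 24 standard justification logics of the modal cube, with total constant specification. Six of them fall under the lower bound. Fourteen, including all eight counterparts of {\sf S5}, realize arbitrary Hilbert derivations in polynomial time, provided that repeated subterms and subformulas are shared. For the Logic of Proofs we prove that sharing cannot be dropped. For {\sf J5} and {\sf J45} there is no polynomial bound unless Blum integers can be factored by polynomial-size circuits. The cases of {\sf JD5} and {\sf JD45} are left open.
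\end{abstract}

\section{Introduction}

Artemov's Logic of Proofs \LP{} \cite{A} replaces the modality $\Box A$ by assertions $t:A$, in which the term $t$ names a proof of $A$. It is tied to modal logic by the \emph{Realization Theorem}, which supplies terms for the boxes of any theorem of {\sf S4} so that a theorem of \LP{} results. Realization has since been proved for all fifteen logics of the modal cube \cite{GK} and for the Geach logics \cite{F16}. Ghari \cite{G} treats 24 justification counterparts of the cube in one framework and gives cut-free labeled calculi for all of them. He distinguishes three ways of proving realization: syntactic, semantic, and by embedding one justification logic in another.

These methods do not compare the length of a modal proof with the length of an explicit one. The semantic method \cite{F05} does not use the modal proof. Embedding transfers a realization that has already been obtained. The syntactic method \cite{A,F09,GK} starts from a cut-free derivation. For such derivations in {\sf S4}, Brezhnev and Kuznets \cite{BK} obtained terms of quadratic length, but a cut-free derivation may be much longer than a Hilbert derivation. Wang \cite{W14} showed that a Hilbert derivation cannot always be annotated with terms line by line, and he has recently changed the terms to fit cut-free derivations instead \cite{W26}.

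We ask when an arbitrary modal proof can be made explicit at polynomial cost. Our first answer covers all finitely axiomatizable normal modal logics and all their counterparts with finitely many axiom schemes. A counterpart with polynomial realization exists exactly when the modal logic is \emph{pretransitive}, that is, when it proves $P\wedge\Box P\wedge\dots\wedge\Box^mP\to\Box^{m+1}P$ for some $m$. The substance is the lower bound. Without pretransitivity, no choice of operations, axioms or constant specification avoids exponentially many lines.

For pretransitive logics the general construction identifies all terms, and so says nothing about the counterparts in actual use. Table~\ref{tab} shows what we prove about those. Pretransitivity alone does not settle their behavior: {\sf S5} is realized in {\sf JT45} in polynomial time, whereas a polynomial bound for {\sf K45} and {\sf J45} would give small circuits for factoring Blum integers. The algorithms do not eliminate cuts. They translate each box of the given derivation by means of a justification variable, and afterwards replace that variable by a term that justifies the whole translated derivation.

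\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Modal logic & Justification logic & Cost of realization\\\hline
{\sf K}, {\sf D}, {\sf T}, {\sf KB}, {\sf DB}, {\sf TB} & {\sf J}, {\sf JD}, {\sf JT}, {\sf JB}, {\sf JDB}, {\sf JTB} & exponential lower bound\\\hline
{\sf S5} & {\sf JT5}, {\sf JT45}, {\sf JTB4}, {\sf JTB5}, & polynomial with sharing\\
 & {\sf JTB45}, {\sf JDB4}, {\sf JDB5}, {\sf JDB45} & \\\hline
{\sf KB5} & {\sf JB4}, {\sf JB5}, {\sf JB45} & polynomial with sharing\\\hline
{\sf K4}, {\sf D4}, {\sf S4} & {\sf J4}, {\sf JD4}, \LP & polynomial with sharing, not without\\\hline
{\sf K5}, {\sf K45} & {\sf J5}, {\sf J45} & not polynomial, if factoring is hard\\\hline
{\sf D5}, {\sf D45} & {\sf JD5}, {\sf JD45} & open\\\hline
\end{tabular}\vspace{0.2cm}
\caption{Realization of Hilbert derivations, with total constant specification.}\label{tab}
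\end{table}

Section 2 fixes the systems and the measure of size. Section 3 proves the characterization by pretransitivity. Section 4 develops the translation, and Section 5 derives the polynomial realization theorems from it. Section 6 contains the lower bounds for {\sf J5} and {\sf J45} and for realizations without sharing.

\section{Modal and justification logics}

Formulas are built with $\bot,\neg,\wedge,\vee,\to$, and $\top$ is $\neg\bot$. As propositional axioms one may take a finite complete set of schemes, or all tautologies as in \cite{G}. Our results hold for either choice, made in the same way on the modal and the explicit side.

\subsection{Modal logics}

A \emph{derivation} in a finitely axiomatized normal modal logic \ML{} uses propositional axioms, the scheme {\bf K}: $\Box(A\to B)\to(\Box A\to\Box B)$, finitely many further schemes, modus ponens ({\bf MP}) and necessitation ({\bf Nec}). The logics of the cube take their further schemes from
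\[
{\bf T}:\Box A\to A,\quad {\bf D}:\Box\bot\to\bot,\quad {\bf 4}:\Box A\to\Box\Box A,\quad
{\bf B}:\neg A\to\Box\neg\Box A,\quad {\bf 5}:\neg\Box A\to\Box\neg\Box A .
\]

\subsection{Justification logics}

Terms are built from variables and constants by operation symbols. We call formulas of the form $t:A$ \emph{atoms}. The logic {\sf J} has the propositional axioms, {\bf MP}, and
\begin{description}
\item[Sum.] $s:A\to(s+t):A$ and $s:A\to(t+s):A$,
\item[jK.] $s:(A\to B)\to(t:A\to(s\cdot t):B)$.
\end{description}
The 24 \emph{standard} logics add at most one of the first two schemes below and any of the last three. They are named accordingly, and \LP{} is {\sf JT4}.
\begin{description}
\item[jT.] $t:A\to A$.
\item[jD.] $t:\bot\to\bot$.
\item[j4.] $t:A\to{!t}:t:A$.
\item[jB.] $\neg A\to\bar?t:\neg t:A$.
\item[j5.] $\neg t:A\to{?t}:\neg t:A$.
\end{description}
Standard logics are taken with the total constant specification. Thus $c_n:\ldots:c_1:\alpha$ may be written down for every axiom instance $\alpha$ and all constants $c_i$, where $n=1$ if {\bf j4} is present and $n\geq1$ otherwise. Their derivations are closed under substitution. They also have the internalization property: for each theorem $F$ there is a ground term $t$ such that $t:F$ is a theorem (see \cite{A,G}).

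For the general lower bound we need a much wider notion.

\begin{definition}
A \emph{justification system} has an arbitrary set of operations, the propositional axioms, finitely many other axiom schemes, the rule {\bf MP}, and a constant specification. The latter is any set of formulas $t_n:\ldots:t_1:\alpha$, with $\alpha$ an axiom instance and the $t_i$ arbitrary terms. The system is \emph{sound for} \ML{} if replacing every prefix $t:$ by $\Box$ turns each scheme into a theorem of \ML.
\end{definition}

Here a scheme is a formula, and its instances arise by substituting formulas for propositional variables and terms for justification variables. Axiom instances and members of the constant specification are the \emph{initial lines} of a derivation.

\subsection{Polynomial realization}

A \emph{realization} of a modal formula replaces each occurrence of $\Box$ by a prefix $t:$. It is \emph{normal} if the negative occurrences receive distinct variables.

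The \emph{length} of an expression is its number of symbols. The \emph{size} of a derivation is the number of distinct subformulas and subterms in it. Algorithms represent derivations with repeated subformulas and subterms shared. On the modal side this is the circuit form of extended Frege proofs \cite{J}.

\begin{definition}
A system \JL{} that is sound for \ML{} \emph{realizes} \ML{} \emph{polynomially} if there is a polynomial-time algorithm that, given a formula $B$ written in full and an \ML-derivation of $B$ with each line annotated by its axiom or rule, returns a \JL-derivation of a normal realization of $B$.
\end{definition}

This does not depend on the finite axiomatization of \ML, since the schemes of one axiomatization have fixed derivations in any other.

\section{Pretransitivity}

\begin{definition}
A normal modal logic is \emph{pretransitive} if it contains $P\wedge\Box P\wedge\dots\wedge\Box^mP\to\Box^{m+1}P$ for some $m\geq0$.
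\end{definition}

Let $B_d$ be the formula $(\Box\neg\neg)^d\,\Box\top$. It has a derivation in {\sf K} with $O(d)$ lines.

\begin{theorem}\label{thm:lower}
Let \ML{} be a normal modal logic that is not pretransitive, and let \JL{} be a justification system sound for \ML. Every \JL-derivation of any realization of $B_d$ has $2^{\Omega(d)}$ lines.
\end{theorem}

The idea is that an axiom needed at depth $k$ must be carried there through $k$ different atoms. Each of these has to be handled by another axiom, which must itself be carried to its place.

\begin{proof}
Write the realization as $T_0$, where $T_k=u_k:\neg\neg T_{k+1}$ for $k<d$ and $T_d=u_d:\top$. Fix a derivation of $T_0$. Let $\kappa\geq1$ bound the number of colons in each scheme of \JL, and assume $d>\kappa$.

Write each initial line as $t_n:\ldots:t_1:\alpha$, with $\alpha$ an axiom instance and $n\geq0$ as large as possible. Call $\alpha$ the \emph{core} of the line, and call the atoms $t_j:\ldots:t_1:\alpha$ for $1\leq j\leq n$ its \emph{tails}. By the maximality of $n$, a tail determines the core. For each core choose a scheme of which it is an instance. Its \emph{displayed atoms} are the instances of the atoms occurring in that scheme, so there are at most $\kappa$ of them. A propositional axiom has none.

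Let $\A_k$ be the set of all cores for $k\leq0$. For $0\leq k<d$ define recursively:
\begin{itemize}
\item $\PP_k$ consists of $T_k$ and the displayed atoms of the members of $\A_{k-\kappa}$.
\item $\A_{k+1}$ consists of the cores of those initial lines that have distinct tails $G_0,\dots,G_k$ with $G_i\in\PP_i$ for all $i\leq k$.
\end{itemize}
Clearly $\A_0\supseteq\A_1\supseteq\cdots$. Put $m=d-\kappa$. We first show that $\A_m\neq\emptyset$, and then count.

\medskip\noindent{\bf A model.}
Since \ML{} is not pretransitive, its canonical model has a world $w_0$ satisfying $P\wedge\dots\wedge\Box^{d-1}P\wedge\neg\Box^dP$. Let the \emph{height} $h(v)$ of a world $v$ be the least $k\in\{0,\dots,d\}$ such that $v$ satisfies $\Box^jP$ for all $j<d-k$. The worlds of each height form a modally definable set, and the height increases by at most one along an edge. There is a path $w_0,w_1,\dots,w_d$ with $P$ false at $w_d$. Hence $h(w_k)=k$ for all $k$.

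We evaluate justification formulas in this model. Propositional variables are false, and the connectives are classical. An atom $s:G$ is true at $v$ if and only if
\[
h(v)<d,\ \text{ and either }\ s:G\notin\PP_{h(v)}\ \text{ or $G$ is true at all successors of $v$.}
\]
By induction, the truth set of every justification formula is modally definable. The atom $T_d$ is false at $w_d$. Since $T_k\in\PP_k$, downward induction shows that $T_0$ is false at $w_0$.

We claim that each $\alpha\in\A_k$ with $0\leq k\leq m$ is true at every world $v$ of height $k$. This is clear for propositional axioms. Otherwise, in evaluating $\alpha$ at $v$, its displayed occurrences of atoms are evaluated at worlds reached from $v$ in fewer than $\kappa$ steps. Such a world has some height $j<k+\kappa\leq d$. Since $\A_k\subseteq\A_{j-\kappa}$, these atoms belong to $\PP_j$, and their prefixes are therefore evaluated as $\Box$. So $\alpha$ has the same value at $v$ as the modal projection of its scheme, with definable sets assigned to the propositional variables. That is a substitution instance of a theorem of \ML, and it is true in the canonical model. The claim follows.

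Suppose that $\A_m=\emptyset$ and that an initial line with core $\alpha$ is false at $w_0$. If a tail $s:G$ is false at a world $v$ of height less than $d$, then $s:G\in\PP_{h(v)}$ and $G$ is false at a successor of $v$. Follow such successors from $w_0$ until the core is reached or the height is $d$. Before this path first visits height $k$, it visits each of the heights $0,\dots,k-1$, and it does so at distinct tails. Thus $\alpha\in\A_k$ whenever the path visits height $k$. It follows that the path stays below height $m$. So it ends at a world of some height $k<m$ at which $\alpha\in\A_k$ is false, contrary to the claim.

Consequently, if $\A_m=\emptyset$ then all initial lines are true at $w_0$, and by {\bf MP} so is $T_0$. This is impossible, so $\A_m\neq\emptyset$.

\medskip\noindent{\bf Counting.}
Put $S_j=|\A_j|+\dots+|\A_m|$, so that $S_j\geq1$ for $0\leq j\leq m$. Let $j\geq0$ and $i=j+\kappa$, with $i+2\leq m$. Take $\alpha\in\A_{i+2}$, and let $k\leq m$ be largest with $\alpha\in\A_k$. The witnessing tails $G_i,\dots,G_{k-1}$ are distinct. At most one of them is among $T_0,\dots,T_{d-1}$, because a tail of the form $u:\neg\neg T$ must be the shortest tail of its line. The remaining ones, at least $k-i-1$ in number, are displayed atoms of members of $\A_j$. Different cores have different tails. Summing over $\alpha$ gives
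\[
\kappa\,|\A_j|\ \geq\ |\A_{i+2}|+\dots+|\A_m|\ =\ S_{j+\kappa+2}.
\]
Hence $S_j\geq(1+1/\kappa)\,S_{j+\kappa+2}$, and therefore
\[
(m+1)\,|\A_0|\ \geq\ S_0\ \geq\ (1+1/\kappa)^{\lfloor m/(\kappa+2)\rfloor}.
\]
The derivation has at least $|\A_0|$ lines.\qe
\end{proof}

\begin{theorem}[Characterization]\label{thm:char}
A finitely axiomatizable normal modal logic is realized polynomially by some justification system if and only if it is pretransitive.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:lower}. Let \ML{} be pretransitive with index $m$. Extend {\sf J} by the scheme $x:P\to y:P$ and by the schemes of \ML{} with every $\Box$ replaced by the prefix $x:$. Take the total constant specification, with prefixes of all lengths. This system is sound for \ML.

Fix a constant $c$. By internalization and the first new scheme, the rule ``from $F$ infer $c:F$'' is admissible. So every theorem of \ML{} is derivable with $c:$ in place of $\Box$. Write $\boxdot F$ for the conjunction of $F$, $c:F$, $c:c:F,\dots$, with up to $m$ prefixes. We may then fix derivations of
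\[
\boxdot(P\to Q)\wedge\boxdot P\to\boxdot Q\qquad\text{and}\qquad\boxdot P\to\boxdot\, c:P .
\]
They eliminate the rule in polynomial time. For each line $F$ of a derivation that uses it, derive $\boxdot F$. Initial lines are handled by the constant specification, and the two rules by instances of the two fixed derivations.

With the rule available, copy the given derivation of $B$ with $c:$ in place of $\Box$. Using $x:P\to y:P$, induction on $B$ shows in linearly many steps that its last line is equivalent to the realization with distinct variables at the negative boxes and $c$ at the positive ones.\qe
\end{proof}

The logic {\sf TB} is not pretransitive, as long reflexive symmetric paths show. Hence neither are its sublogics.

\begin{corollary}
In {\sf J}, {\sf JD}, {\sf JT}, {\sf JB}, {\sf JDB} and {\sf JTB}, every derivation of a realization of $B_d$ has $2^{\Omega(d)}$ lines.
\end{corollary}

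\begin{remark}
Reading $\Box$ as a single term, the same proofs give a purely modal statement. For a finitely axiomatized normal modal logic, replacing {\bf Nec} by the initial lines $\Box^n\alpha$ costs only a polynomial if the logic is pretransitive, and an exponential otherwise.
\end{remark}

\section{Basic constructions}

We call {\sf J4}, {\sf JD4} and \LP{} the \emph{transitive} logics. We call the eleven counterparts of {\sf KB5} and {\sf S5} in Table~\ref{tab} the \emph{symmetric} logics. In this section and the next, \JL{} is one of these fourteen.

\subsection{Introspection and necessitation}

The first lemma is essentially the replacement of operations by Goetschi and Kuznets \cite{GK}, which is also used in \cite{G}.

\begin{lemma}\label{lem:intro}
There is a term $\pos(x)$, with no variable but $x$, such that \JL{} proves $x:P\to\pos(x):x:P$. If \JL{} is symmetric, there is also such a term $\nega(x)$ for which it proves $\neg(x:P\wedge P)\to\nega(x):\neg x:P$.
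\end{lemma}

\begin{proof}
If {\bf j4} is present, take $\pos(x)={!x}$. Otherwise {\bf j5} is present together with {\bf jT} or {\bf jB}. Then $x:P\to s:\neg{?x}:\neg x:P$ is provable, with $s={??x}$ or $s=\bar?{?x}$ respectively. Take $\pos(x)=e\cdot s$, where the ground term $e$ justifies the theorem $\neg{?x}:\neg x:P\to x:P$.

The term $\nega(x)$ is the sum of two terms. Under the assumption $\neg x:P$, use $?x$ if {\bf j5} is present. If it is not, use $e'\cdot\bar?{!x}$, where $e'$ justifies $\neg{!x}:x:P\to\neg x:P$. Under the assumption $\neg P$, use $\bar?x$ if {\bf jB} is present. If it is not, use $?x$, by {\bf jT} and {\bf j5}.\qe
\end{proof}

Fix a variable $y$, and let $\JL^y$ be \JL{} with the additional rule
\begin{description}
\item[N.] from $F$ infer $y:F$.
\end{description}
The formula $F$ may contain $y$. The rule is removed by a form of Artemov's method of provisional variables \cite{A}.

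\begin{lemma}\label{lem:nec}
From a $\JL^y$-derivation of $F$ one can compute in polynomial time a ground term $e$ and a \JL-derivation of $F[e/y]$.
\end{lemma}

\begin{proof}
Let the lines be $F_1,\dots,F_m$, and fix a constant $c$. Define ground terms $s_i$ as follows.
\begin{itemize}
\item If $F_i$ is an axiom, $s_i=c$.
\item If $F_i=c':G$ is in the constant specification, $s_i=\pos(c')$.
\item If $F_i$ follows from $F_j=F_k\to F_i$ and $F_k$, then $s_i=s_j\cdot s_k$.
\item If $F_i=y:F_j$ follows by {\bf N}, then $s_i=c\cdot(c\cdot(\cdots(c\cdot\pos(s_j))\cdots))$, with $m-j+1$ displayed occurrences of $c$.
\end{itemize}
Put $e_0=c$, $e_i=e_{i-1}+s_i$, $e=e_m$ and $F_i'=F_i[e/y]$. We derive $F_i'$ and $s_i:F_i'$ by induction on $i$. Only the last case needs comment. There are $m-j+1$ instances of {\bf Sum} leading from $s_j:F_j'$ through $e_j:F_j',\ e_{j+1}:F_j',\dots$ to $e:F_j'$, which is $F_i'$. Each of them is justified by $c$. Applying these justifications in turn to $\pos(s_j):s_j:F_j'$ gives $s_i:F_i'$. In all there are $O(m^2)$ steps.\qe
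\end{proof}

\subsection{Graded boxes}

Fix a modal derivation $\pi$ of $B$. Let $n$ bound the size of $\pi$, its number of lines and the length of $B$. Let $\Box A_1,\dots,\Box A_M$ be the distinct boxed subformulas in $\pi$, listed so that subformulas come first. Set
\[
k_l=3n+2+10(M-l)\quad(0\leq l\leq M),\qquad N=k_0+4 .
\]
Give the negative occurrences $\Box C_i$ in $B$ distinct variables $x_i\neq y$. For a term $t$, let $t^+$ be $t+\pos(t)$, with the further summand $\nega(t)$ if \JL{} is symmetric. Define
\[
\tau_0=y^++\textstyle\sum_i x_i^+,\qquad \tau_{k+1}=\tau_k^++\tau_k\cdot\tau_k,\qquad [k]F=\tau_k:F .
\]
Our normal realization $B^r$ puts $x_i$ at the negative boxes and $\tau_N$ at all the positive ones. For an occurrence $F$ of a subformula of $B$, let $F^r$ be the corresponding part of $B^r$. We write $a_i$ for $x_i:C_i^r$.

Until the end of Section 5, $\vdash F$ means that the algorithm adds a $\JL^y$-derivation of $F$ to the lines it has already produced. There will be polynomially many such assertions, about formulas of polynomial size. Each follows from earlier ones by an instance of a fixed derivation, or by an induction along a conjunction, a disjunction, the subformulas of a formula, or the levels $0,\dots,N$. So the construction takes polynomial time. By Lemma~\ref{lem:nec} it suffices to reach $\vdash B^r$.

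The following facts are immediate from {\bf Sum}, {\bf jK}, {\bf N} and Lemma~\ref{lem:intro}. Here $z$ is $y$ or one of the $x_i$.
\begin{description}
\item[G1.] $\vdash[k]F\to[k']F$ for $k\leq k'$.
\item[G2.] If $\vdash F_1\wedge\dots\wedge F_h\to F$, then $\vdash[k]F_1\wedge\dots\wedge[k]F_h\to[k+h]F$. This includes $h=0$.
\item[G3.] $\vdash[k]F\to[k+1][k]F$, and $\vdash z:F\to[0]F\wedge[0]\,z:F$.
\item[G4.] If \JL{} is symmetric, $\vdash\neg z:F\to[0]\neg z:F$ and $\vdash[k]F\wedge\neg F\to[k+3]\bot$.
\end{description}
For the last formula, $[k]F$ gives $[k+1][k]F$, while $\neg F$ gives $[k+1]\neg[k]F$. We use G1 and G2 without mention: combining $h$ graded formulas raises their highest level by $h$.

\subsection{The translation}

A graded box is not closed under {\bf MP}, so it cannot itself translate $\Box$. We test each $A_l$ once, at a high level, and record the outcome in an atom whose term is $y$. Later tests take place at lower levels, but they can still use this record.

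Suppose that formulas $V_0$, $Z_0$ and $D_{A_1},\dots,D_{A_M}$ are given. The translation $\dagger$ fixes propositional variables and commutes with the Boolean connectives. For $l=1,\dots,M$ define
\begin{align*}
\beta_l&=[k_l+2](Z_{l-1}\to A_l^\dagger), & V_l&=V_{l-1}\wedge\big(\gamma_l\vee(\beta_l\wedge\delta_l)\big),\\
\gamma_l&=y:(V_{l-1}\to\neg\beta_l), & Z_l&=Z_{l-1}\wedge\big(\gamma_l\vee(\beta_l\wedge\delta_l\wedge A_l^\dagger)\big),\\
\delta_l&=y:(V_{l-1}\to\neg\gamma_l), & (\Box A_l)^\dagger&=D_{A_l}\wedge\neg\gamma_l .
\end{align*}
Write $V=V_M$ and $Z=Z_M$. For $A=A_l$ write $g_A$ for $\neg\gamma_l$, so that $\vdash Z\wedge g_A\to A^\dagger$. One may think of $V$ as describing a putative counterexample, and of $Z$ as describing the worlds that it sees.

\begin{lemma}[Translation Lemma]\label{lem:core}
\begin{enumerate}
\item If $\vdash\neg V$, then $\vdash\neg V_0$.
\item For $i\leq l$ and any $F$: $\ \vdash(V_l\vee Z_l)\wedge[k_l](Z_l\to F)\to[k_i](Z_i\to F)$.
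\item $\vdash V\wedge[k_M](Z\to A_l^\dagger)\to\beta_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose $\vdash\neg V_l$. Then $\vdash V_{l-1}\to\neg\gamma_l$, so $\vdash\delta_l$ by {\bf N}. It follows that $\vdash V_{l-1}\to\neg\beta_l$, so $\vdash\gamma_l$ by {\bf N}. Hence $\vdash\neg V_{l-1}$.

(2) It is enough to treat $i=l-1$. By G3,
\begin{equation}\label{eq:gamma}
\vdash\gamma_l\to[1](Z_{l-1}\to Z_l).
\end{equation}
The formula $\beta_l\wedge\delta_l$ implies $[k_l+3]\beta_l$, $[0]\delta_l$ and $[k_l+2](Z_{l-1}\to A_l^\dagger)$. These give $[k_l+6](Z_{l-1}\to Z_l)$. So $V_l\vee Z_l$ implies this last formula in either case. Together with $[k_l](Z_l\to F)$ it gives $[k_l+8](Z_{l-1}\to F)$, and $k_l+8\leq k_{l-1}$.

(3) Assume the antecedent. If $\neg\gamma_l$, then $V_l$ gives $\beta_l$. If $\gamma_l$, combine (\ref{eq:gamma}) with $[k_l](Z_l\to A_l^\dagger)$, which is supplied by (2).\qe
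\end{proof}

\section{Polynomial realization}

\subsection{Symmetric logics}

\begin{theorem}\label{thm:sym}
Each of the eight standard counterparts of {\sf S5} realizes {\sf S5} polynomially. Each of {\sf JB4}, {\sf JB5} and {\sf JB45} realizes {\sf KB5} polynomially.
\end{theorem}

\begin{proof}
Convert the given derivation into an {\sf S5}-derivation $\pi$ whose modal axioms are instances of {\bf K}, {\bf T} and {\bf 5}. Apply the translation to $\pi$ with
\[
V_0=\neg B^r\wedge\neg[N-1]\bot,\qquad Z_0=\top,\qquad D_A=\top .
\]
By G4, $\vdash V_0\wedge[k]F\to F$ for $k\leq k_0$. In particular $\vdash V_l\wedge\gamma_l\to\neg\beta_l$. Lemma~\ref{lem:core}(2) and (3) now give
\begin{equation}\label{eq:sym}
\vdash V\wedge[k_M](Z\to F)\to F,\qquad\qquad \vdash V\wedge[k_M](Z\to A_l^\dagger)\to g_{A_l}.
\end{equation}
Write $\Vdash_hF$ for $\vdash V\to[h](Z\to F)$. By G3 and G4, each of the atoms $a_i,\gamma_l$, and each of their negations, implies its own box at level $0$. Distinguishing cases on their truth values yields:
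\begin{quote}
$(*)$\quad If $H$ is a Boolean combination of at most three of the atoms $a_i,\gamma_l$ and $\vdash V\to H$, then $\Vdash_3H$.
\end{quote}

\noindent{\bf The lines of $\pi$.} We show $\Vdash_{2j+1}F^\dagger$ for the $j$-th line $F$. Note that $2j+1\leq k_M$.
\begin{itemize}
\item A propositional axiom translates to a propositional axiom, and {\bf MP} raises the level by $2$.
\item For {\bf T}, we have $\vdash Z\to(g_A\to A^\dagger)$.
\item For {\bf K}, the formula $g_{A\to A'}\wedge g_A$ implies $[2](Z\to A'^\dagger)$. Under $V$ this implies $g_{A'}$ by (\ref{eq:sym}). Apply $(*)$.
\item For {\bf 5}, the formula $\neg g_A$ implies $[1](Z\to(\neg\Box A)^\dagger)$. Under $V$ this implies $g_{\neg\Box A}$. Apply $(*)$.
\item If $\Box A$ follows by {\bf Nec}, the induction hypothesis and (\ref{eq:sym}) give $\vdash V\to g_A$. Apply $(*)$.
\end{itemize}

\noindent{\bf The subformulas of $B$.} Let $F$ be an occurrence in $B$, of length $|F|$. We show $\Vdash_{3|F|}F^\dagger\to F^r$ if $F$ is positive, and $\Vdash_{3|F|}F^r\to F^\dagger$ if it is negative. Variables and $\bot$ are trivial, and a Boolean connective raises the level by at most $2$.

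Let $F=\Box C_i$ be negative, and put $h=3|C_i|$. The atom $a_i$ implies $[0]C_i^r$. By the induction hypothesis, $V\wedge a_i$ therefore implies $[h+2](Z\to C_i^\dagger)$. So $\vdash V\to(a_i\to g_{C_i})$ by (\ref{eq:sym}), and $(*)$ applies.

Let $F=\Box E$ be positive, and put $h=3|E|$ and $G=[h](Z\to(E^\dagger\to E^r))$. The formula $g_E\wedge G$ implies $[h+2](Z\to E^r)$. Lemma~\ref{lem:core}(2), used under the assumption $Z$, turns this into $[k_0](\top\to E^r)$. Hence
\[
\vdash G\to\big(Z\to(F^\dagger\to[N]E^r)\big).
\]
The induction hypothesis and G3 give $\vdash V\to[h+1]G$. Therefore $\Vdash_{h+2}F^\dagger\to F^r$.

\medskip\noindent{\bf Conclusion of the proof.} By (\ref{eq:sym}), $V$ implies both $B^\dagger$ and $B^\dagger\to B^r$. It also implies $\neg B^r$. So $\vdash\neg V$, and Lemma~\ref{lem:core}(1) gives
\[
\vdash B^r\vee[N-1]\bot .
\]
Every counterpart of {\sf S5} has {\bf jT} or {\bf jD}, which refutes the second disjunct.

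For {\sf KB5}, replace the outermost boxed subformulas by $\top$ in the originally given derivation. The instances of {\bf K}, {\bf B}, {\bf 4} and {\bf 5} and the conclusions of {\bf Nec} become trivial tautologies. So the resulting version $B^\top$ of $B$ has a propositional derivation of polynomial size. The formula $[N-1]\bot$ implies $[N]E^r$ for every positive occurrence $\Box E$. Induction on $B$, following polarities, gives $\vdash[N-1]\bot\to(B^\top\to B^r)$. Hence again $\vdash B^r$.\qe
\end{proof}

\subsection{Transitive logics}

Let $\pi$ now be a derivation in {\sf K4}, {\sf D4} or {\sf S4}. Since G4 is not available, we first compute which boxes of $\pi$ follow from the atoms $a_i$. Reading the modal axioms of a derivation as Horn clauses is a known device in proof complexity \cite{BM,H}.

The \emph{Horn lines} of $\pi$ are its instances of {\bf K} and {\bf 4} and its conclusions of {\bf Nec}. We read them as rules on $\{A_1,\dots,A_M\}$: from $A'\to A$ and $A'$ to $A$, from $A$ to $\Box A$, and from no premises to $A$, respectively. Define
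\[
D^0_A=\bigvee_{C_i=A}a_i,\qquad
D^{h+1}_A=D^h_A\vee\bigvee_{\text{rules with conclusion }A}\ \ \bigwedge_{\text{premises }A'}D^h_{A'},\qquad D_A=D^M_A .
\]
Let $F^*$ result from $F$ by replacing each outermost $\Box A$ by $D_A$.

We have $\vdash F^*$ for every Horn line $F$, by the following counting argument. The stages increase, and if two consecutive stages agree then so do all later ones. With sharing, the usual recursion for threshold functions expresses ``at least $j$ of the $D^h_A$ hold'' in polynomial size. By induction on $h$ one derives that, if stages $h$ and $h+1$ differ, then at least $h+1$ of the $D_A^{h+1}$ hold. For $h=M$ this gives $\vdash D_A^{M+1}\to D_A$, as required.

Let $Q$ be the conjunction of
\begin{itemize}
\item the formulas $D_A\to A^*$, for the instances $\Box A\to A$ of {\bf T} or {\bf D} in $\pi$, and
\item the formulas $D_E\to[N]E^r$, for the positive occurrences $\Box E$ in $B$.
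\end{itemize}

\begin{lemma}\label{lem:horn}
\begin{enumerate}
\item $\vdash Q\to B^r$.
\item $\vdash D_A\to[2M+1]D_A$.
\item $\vdash D_E\to[4M+3](Q\to E^r)$ for each positive occurrence $\Box E$.
\item $\vdash[k_0+1]Q\to Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Induction on $\pi$ gives $\vdash Q\to F^*$ for every line $F$. Induction on $B$ gives $\vdash Q\to(F^*\to F^r)$ for positive occurrences $F$, and $\vdash Q\to(F^r\to F^*)$ for negative ones. At a positive box this is a conjunct of $Q$. At a negative box it follows from $\vdash a_i\to D_{C_i}$.

(2) By G3 and induction on $h$, we have $\vdash D^h_A\to[2h+1]D^h_A$.

(3) We show $\vdash D_A^h\to[2M+2+2h](Q\to A^*)$ for $h\leq M$. For $h=0$, use $a_i\to[0]C_i^r$ and the implications just obtained for negative occurrences. In the induction step, a rule of type {\bf K} raises the level by $2$. For a rule of type {\bf 4} with premise $A'$, use (2) and $(\Box A')^*=D_{A'}$. For a rule of type {\bf Nec}, the formula $A$ is a line, so $\vdash[0](Q\to A^*)$. Thus
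\begin{equation}\label{eq:horn}
\vdash D_A\to[4M+2](Q\to A^*),
\end{equation}
and (3) follows because $\vdash Q\to(E^*\to E^r)$.

(4) Assume $[k_0+1]Q$. By (\ref{eq:horn}), $D_A$ implies $[k_0+3]A^*$. So {\bf jT} or {\bf jD} gives the conjuncts of $Q$ of the first kind. By item (3), $D_E$ implies $[k_0+3]E^r$, which gives the others.\qe
\end{proof}

L\"ob's rule would now yield $Q$. That rule is not available, and the Translation Lemma takes its place.

\begin{theorem}\label{thm:trans}
The logics {\sf J4}, {\sf JD4} and \LP{} realize {\sf K4}, {\sf D4} and {\sf S4}, respectively, polynomially.
\end{theorem}

\begin{proof}
Apply the translation with $V_0=Z_0=\neg Q$ and the formulas $D_A$ just defined. Then $\vdash Z_l\to V_l$ for all $l$. Lemmas~\ref{lem:core}(2) and \ref{lem:horn}(4) give
\begin{equation}\label{eq:serial}
\vdash V_l\to\neg[k_l](Z_l\to\bot).
\end{equation}
By G3, $\beta_l\wedge\gamma_l$ implies $[k_l+5](Z_{l-1}\to\bot)$. By (\ref{eq:serial}) for $l-1$, it follows that $\vdash V_l\wedge\beta_l\to\neg\gamma_l$. Moreover $V_l\wedge\neg\gamma_l$ implies $\delta_l$, and hence $[0](V_{l-1}\to\neg\gamma_l)$. With Lemma~\ref{lem:core}(3) we obtain, for each $A=A_l$,
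\begin{equation}\label{eq:trans}
\vdash V\wedge[k_M](Z\to A^\dagger)\to g_A,\qquad\qquad
\vdash V\wedge g_A\to[1](Z\to g_A\wedge A^\dagger).
\end{equation}

\noindent{\bf The lines of $\pi$.} We show $\vdash V\to F^\dagger$ for each line $F$. Propositional axioms and {\bf MP} are immediate. For a Horn line, the conjunct $D$ of its conclusion is supplied by $\vdash F^*$, so only the conjunct $g$ is at issue. We argue under the assumption $V$, using (\ref{eq:trans}).
\begin{itemize}
\item For {\bf K}, $g_{A'\to A}\wedge g_{A'}$ implies $[3](Z\to A^\dagger)$, and hence $g_A$.
\item For {\bf 4}, Lemma~\ref{lem:horn}(2) shows that $D_A\wedge g_A$ implies $[2M+3](Z\to D_A\wedge g_A)$, and hence $g_{\Box A}$.
\item For {\bf Nec}, from $\vdash V\to A^\dagger$ we get $\vdash[0](Z\to A^\dagger)$, and hence $g_A$.
\item For {\bf D}, $g_\bot$ contradicts (\ref{eq:serial}).
\item For {\bf T}, Lemma~\ref{lem:core}(2) with $F=Z$ gives $[k_0](\neg Q\to Z)$. By {\bf jT} we have $Z$, and therefore $g_A\to A^\dagger$.
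\end{itemize}

\noindent{\bf The subformulas of $B$.} We show $\vdash V\to(F^\dagger\to F^r)$ for positive occurrences $F$, and $\vdash V\to(F^r\to F^\dagger)$ for negative ones. Only the boxes need attention. Since $\vdash Z\to V$, the induction hypothesis also holds with $Z$ in place of $V$.

At a negative box $\Box C_i$, the atom $a_i$ implies $D_{C_i}$ and $[1](Z\to C_i^\dagger)$. Under $V$ it therefore implies $g_{C_i}$.

At a positive box $\Box E$, the formula $V\wedge g_E$ implies $[2](Z\to E^r)$. By Lemma~\ref{lem:core}(2) it implies $[k_0](\neg Q\to E^r)$. By Lemma~\ref{lem:horn}(3), $D_E$ implies $[k_0](Q\to E^r)$. Together these give $[N]E^r$.

\medskip\noindent{\bf Conclusion of the proof.} We have shown that $V$ implies each $a_i\to(\Box C_i)^\dagger$ and the translation of each Horn line. Induction on $h$ gives $\vdash V\wedge D_A^h\to(\Box A)^\dagger$. Thus $V$ implies $D_A\leftrightarrow(\Box A)^\dagger$ for all $A=A_l$, and so it implies $F^*\leftrightarrow F^\dagger$ for every subformula $F$ in $\pi$.

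Under $V$, each conjunct of $Q$ is consequently equivalent to a formula established in one of the two inductions above. So $\vdash V\to Q$. Since also $\vdash V\to\neg Q$, we have $\vdash\neg V$. Lemma~\ref{lem:core}(1) gives $\vdash Q$, and Lemma~\ref{lem:horn}(1) gives $\vdash B^r$.\qe
\end{proof}

An explicit derivation can be projected to a modal one in polynomial time. So modus ponens can be carried out on realizations whose terms do not match.

\begin{corollary}
In each of the fourteen logics, from a formula $B$ and derivations of arbitrary realizations of $A$ and of $A\to B$, one can compute in polynomial time, with sharing, a derivation of a normal realization of $B$.
\end{corollary}

\section{Other lower bounds}

\subsection{The logics {\sf J5} and {\sf J45}}

Let $F_0(\bar r,\bar p)\vee F_1(\bar r,\bar q)$ be a tautology, where the three lists of variables are disjoint. An \emph{interpolating circuit} maps each assignment $\rho$ to $\bar r$ to some $e\in\{0,1\}$ such that $F_e$ is true under all extensions of $\rho$. Frege systems have \emph{feasible interpolation} if such circuits always exist with size polynomial in the length of a Frege proof of the disjunction. Bonet, Pitassi and Raz \cite{BPR} proved that this would give polynomial-size circuits for factoring Blum integers.

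\begin{theorem}\label{thm:j45}
Let $(\ML,\JL)$ be $({\sf K5},{\sf J5})$ or $({\sf K45},{\sf J45})$. Suppose that, for every \ML-derivation of a formula $B$, some realization of $B$ has a \JL-derivation whose size is polynomial in the size of that derivation and the length of $B$. Then Frege systems have feasible interpolation, and so Blum integers can be factored by polynomial-size circuits.
\end{theorem}

\begin{proof}
Take a Frege proof of $F_0\vee F_1$, and put
\[
H=\bigwedge_i(\Box r_i\vee\Box\neg r_i),\qquad \Theta=H\to\Box F_0\vee\Box F_1 .
\]

\noindent{\bf A short modal derivation.} We first derive $\Theta$ in {\sf S5} by a binary search, in the spirit of the simulations in \cite{J}. Let $\bar p=p_1,\dots,p_m$, write $\Diamond$ for $\neg\Box\neg$, and define
\[
X_0=\neg F_0,\qquad b_j=\Diamond(X_{j-1}\wedge p_j),\qquad X_j=X_{j-1}\wedge(p_j\leftrightarrow b_j).
\]
In {\sf S5} we have $b_j\to\Box b_j$ and $\neg b_j\to\Box\neg b_j$. Distinguishing cases on $b_j$ gives $\Diamond X_{j-1}\to\Diamond X_j$. Hence $\neg\Box F_0$ implies $\Diamond\neg F_0(\bar r,\bar b)$. Under $H$, each Boolean combination $G$ of $\bar r,\bar b$ satisfies $\Box G\vee\Box\neg G$, by induction on $G$. So $H\wedge\neg\Box F_0$ implies $\Box\neg F_0(\bar r,\bar b)$. Substituting $\bar b$ for $\bar p$ in the Frege proof and applying {\bf Nec}, we obtain $\Box F_1$. With sharing, this derivation of $\Theta$ has polynomial size.

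Take it in the axioms {\bf K}, {\bf T}, {\bf 5}. Since {\sf K5} proves $\Box(\Box A\to A)$, we can derive $\Box F$ in {\sf K5} for each of its lines $F$ in turn. So $\Box\Theta$ has an \ML-derivation of polynomial size.

\medskip\noindent{\bf The circuit.} By assumption there is a polynomial-size \JL-derivation of some $u:\Theta'$, where
\[
\Theta'=\bigwedge_i(s_i:r_i\vee s_i':\neg r_i)\to t_0:F_0\vee t_1:F_1 .
\]
Let $\A$ consist of its initial lines, together with the formulas $c_j:\ldots:c_1:\alpha$, $0\leq j\leq n$, for each line $c_n:\ldots:c_1:\alpha$ from the constant specification. Given $\rho$, we define a set $\E$ of atoms by recursion on the length of the term, as in Studer's inductively generated models \cite{S}. An atom belongs to $\E$ exactly when one of the following holds.
\begin{itemize}
\item It is $s_i:r_i$ with $\rho(r_i)=1$, or $s_i':\neg r_i$ with $\rho(r_i)=0$.
\item It belongs to both $\A$ and the constant specification.
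\item It is the conclusion of an instance of {\bf Sum}, {\bf jK} or {\bf j4} in $\A$ whose premises are in $\E$.
\item It is the conclusion ${?s}:\neg s:G$ of an instance of {\bf j5} in $\A$, and $s:G\notin\E$.
\end{itemize}
Only polynomially many atoms are involved, so a polynomial-size circuit computes $\E$ from $\rho$.

Extend $\rho$ arbitrarily to all propositional variables, and let an atom be true exactly when it is in $\E$. All members of $\A$ are then true, and hence so is $u:\Theta'$. Induction along the four clauses shows that $G$ is true whenever $s:G\in\E$. In particular $\Theta'$ is true. Its antecedent is true, so $t_e:F_e\in\E$ for some $e$. For any such $e$ the formula $F_e$ is true. Since $\E$ does not depend on the extension of $\rho$, the circuit may output the least such $e$.\qe
\end{proof}

\subsection{Realization without sharing}

The bound of Brezhnev and Kuznets for cut-free derivations concerns terms written in full. We show that no polynomial bound of that kind holds for Hilbert derivations, so Theorem~\ref{thm:trans} needs sharing.

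We use two results about monotone circuits with binary gates. By Raz and McKenzie \cite{RM}, there are $\varepsilon>0$ and monotone functions $f_n$ on $n$ bits that have monotone circuits of polynomial size but need monotone depth $\Omega(n^\varepsilon)$. By Karchmer and Wigderson \cite{KW}, the monotone depth of $f$ equals the communication complexity of the following task: Alice holds $\rho$ with $f(\rho)=1$, Bob holds $\sigma$ with $f(\sigma)=0$, and they must find $i$ with $\rho_i=1$ and $\sigma_i=0$.

\begin{theorem}\label{thm:share}
There is a sequence of modal formulas such that the $n$-th one has a {\sf K}-derivation of length $n^{O(1)}$, while each of its realizations provable in \LP{} has length $2^{n^{\Omega(1)}}$. The same holds for the sublogics {\sf J4} and {\sf JD4}.
\end{theorem}

\begin{proof}
Take a polynomial-size monotone circuit for $f=f_n$, with inputs $1,\dots,n$, gates $g=g'\circ_gg''$ and output $o$. Use variables $p_g,q_g$ for all inputs and gates, and put
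\begin{align*}
U&=p_o\wedge\bigwedge_i(p_i\to\Box q_i)\wedge\bigwedge_g(p_g\to p_{g'}\circ_gp_{g''}), &
C&=\bigwedge_g(q_{g'}\circ_gq_{g''}\to q_g),\\
\Psi&=C\to q_o, & \Phi&=U\to\Box\Psi .
\end{align*}
Deriving $U\wedge p_g\to\Box(C\to q_g)$ gate by gate gives a {\sf K}-derivation of $\Box\Phi$ of polynomial length. Let $u:\Phi'$ be a realization of $\Box\Phi$ of length $\ell$ that is provable in \LP. Say that $\Box q_i$ is realized as $s_i:q_i$ and $\Box\Psi$ as $t:\Psi$.

We use Mkrtychev's valuations \cite{M}; compare also \cite{Kr}. For a set $\A$ of axioms and a set $H$ of atoms, let $\E(\A,H)$ be the closure of $H$ under the instances of {\bf Sum}, {\bf jK} and {\bf j4} in $\A$. A member $s:G$ has a generation tree with at most as many nodes as $s$ has symbols. Given values for the propositional variables, declare $s:G$ true if it belongs to $\E(\A,H)$ and $G$ is true. Then every member of $\A$ is true, and so is every $c:\alpha\in H$ with $\alpha\in\A$.

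First let $\A$ contain all axioms and let $H$ be the total constant specification. All theorems are true, so $u:\Phi'\in\E(\A,H)$. Fix a generation tree for it. Let $H_0$ be its set of leaves, and let $\A_0$ consist of the axioms applied in the tree or justified at its leaves. Both sets have at most $\ell$ members, and $u:\Phi'$ follows from them by {\bf MP}. Put
\[
\E_\rho=\E\big(\A_0,\ H_0\cup\{s_i:q_i\mid\rho_i=1\}\big).
\]
We claim that $t:\Psi\in\E_\rho$ if and only if $f(\rho)=1$.

If $f(\rho)=1$, give each $p_g$ the value of $g$ on input $\rho$, and make all $q_g$ true. In the valuation given by $\E_\rho$, the atom $u:\Phi'$ is true, and hence so is $\Phi'$. The antecedent of $\Phi'$ is true, so $t:\Psi\in\E_\rho$.

If $f(\rho)=0$, give each $q_g$ the value of $g$ on input $\rho$. Deleting all prefixes turns the axioms of \LP{} into tautologies. By induction, whenever $s:G\in\E_\rho$, the formula $G$ with its prefixes deleted is true. Since $\Psi$ is false, $t:\Psi\notin\E_\rho$. This proves the claim.

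Alice now chooses a generation tree for $t:\Psi$ in $\E_\rho$. It has at most $\ell$ nodes, and its root is not in $\E_\sigma$. She picks a node that divides the tree into parts of comparable size, names its atom, and Bob says whether that atom is in $\E_\sigma$. If it is, she deletes the subtree at that node. If it is not, she keeps only that subtree. After $O(\log\ell)$ rounds she has a node outside $\E_\sigma$ all of whose original children are in $\E_\sigma$. This node must be a leaf $s_i:q_i$ with $\rho_i=1$ and $\sigma_i=0$, and she announces $i$.

All atoms named come from a fixed set of $O(\ell)$ atoms, so the protocol uses $O(\log^2\ell)$ bits. Hence $\log^2\ell=\Omega(n^\varepsilon)$.\qe
\end{proof}

\section{Conclusion}

Pretransitivity decides whether a finitely axiomatizable normal modal logic has any counterpart, with finitely many schemes, that realizes it polynomially. For the standard counterparts of the cube we have settled twenty cases outright, and two more under the assumption that factoring Blum integers needs superpolynomial circuits.

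Three questions are left. Do {\sf JD5} and {\sf JD45} realize their modal logics polynomially? The proof of Theorem~\ref{thm:sym} uses factivity at the counterexample, which they lack, and the valuation in Theorem~\ref{thm:j45} is not guaranteed to satisfy {\bf jD}. Is sharing also necessary for {\sf JT45}? Finally, which pretransitive logics outside the cube, such as {\sf S4.2}, are realized polynomially by the counterparts of \cite{F16}?

\end{document}
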